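# Exact LMI-Certified Realizations of Strictly Dissipative Neural Network Controllers for Uncertain Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a converse to the linear matrix inequality (LMI) used to certify closed-loop dissipativity of neural network controllers. The plant is a continuous-time linear system whose uncertainty satisfies a static integral quadratic constraint (IQC), and the supply rate is quadratic. Both obey the usual sign conditions for synthesis. The only change to the LMI is that its multiplier may couple ReLU neurons in pairs. First, we construct a small recurrent ReLU network that is placed after a controller and makes the closed loop satisfy the LMI, whatever that controller does. Second, we show that it leaves unchanged every Lipschitz controller that is dissipative with a prescribed margin and regularity. Finally, we deduce that a recurrent implicit neural network with any quadratically bounded storage function proving strict dissipativity under the IQC has a slightly larger realization that satisfies the LMI. The two realizations agree exactly, for all inputs and all time. Thus the LMI costs no reward relative to these controllers, and they can be parameterized without semidefinite programming.

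## 1 Introduction

A neural network controller for a safety-critical system should maximize reward subject to a hard robustness requirement. Junnarkar, Arcak, and Seiler (2024), cited below as JAS, express this requirement as closed-loop dissipativity. They replace it with a sufficient LMI, built from a quadratic storage function and a diagonal multiplier for the activation functions, and enforce the LMI by projection during training. They name the conservatism of the activation description and the cost of the LMI as open directions. The underlying question is whether a tractable certificate must exclude controllers that really are dissipative.

One class of methods strengthens the analysis of a given network. Examples are richer quadratic constraints (Fazlyab et al., 2022; Yin et al., 2022) and branch and bound, which can certify much larger regions than an LMI (Junnarkar et al., 2026). A controller that fails its test is retrained (Calafiore and El Ghaoui, 2026). This approach cannot be both exact and efficient unless P = NP. Indeed, the map $u=L\,\mathrm{relu}(y)$ has gain at most one exactly when $I-L^\top L$ is copositive, and testing copositivity is coNP-hard (Murty and Kabadi, 1987).

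A second class builds the guarantee into the architecture. It includes free parameterizations of gain-bounded models (Revay et al., 2024; Zakwan et al., 2026), Youla parameterizations (Wang et al., 2023; Furieri, 2026), and projection layers (Donti et al., 2021). For these methods, the difficulty is to show that no controller meeting the prescribed requirement is lost.

In this paper, we show that the conservatism can be removed by changing the realization of the controller while keeping its input-output map. We use the plant class and sign assumptions of JAS and allow $2\times2$ blocks in the activation multiplier. We consider globally Lipschitz controllers that are strictly dissipative with a quadratically bounded storage function, which need not be known or even continuous. Each such controller has a finite *level* $\kappa$, which bounds its inverse margin and its regularity constants. For a plant with $n_p$ states, $n_u$ controls and $n_y$ measurements, we prove the following.

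- There is one recurrent ReLU network, with $n_p+1$ states and $O((n_u+n_y)\log\kappa)$ neurons, that certifies any controller placed before it and reproduces every controller of level $\kappa$ exactly (Theorem 1). It is computed from two Riccati equations. Its neuron count is optimal in the worst case, up to a constant factor, among networks of this type (Proposition 2).
- An input-output map is realized by a strictly dissipative recurrent implicit neural network if and only if it is realized by one that satisfies the strict LMI (Theorem 2). With diagonal multipliers this is false (Section 5.1).
- Under a strict feasibility condition, the multiplier for the plant uncertainty also loses nothing against the set of all signals allowed by the IQCs (Proposition 1).

Compared to Wang et al. (2023) and Furieri (2026), whose completeness results concern stabilization, we preserve a prescribed robust performance bound. Compared to Donti et al. (2021), who use state feedback and a fixed quadratic Lyapunov function, we allow output feedback and general storage functions. Compared to the density theorems for certified 1-Lipschitz networks (Goujon, 2026; Murari et al., 2026), which approximate static maps on compact sets, we treat a non-incremental property of dynamic controllers and obtain global equality with a size bound.

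The proofs use several known ideas. The pair constraint is a special case of the multipliers for repeated nonlinearities (Chu and Glover, 1999; D'Amato et al., 2001). Section 3.2 adapts the two-Riccati parameterization of $\mathcal H_\infty$ control (Doyle et al., 1989) and its game-theoretic and nonlinear versions (Başar and Bernhard, 1995; Ball et al., 1993; Lu and Doyle, 1994). One added state is an energy tank (Hannaford and Ryu, 2002; Franken et al., 2011). The folding in Section 3.3 is due to Ben-Tal and Nemirovski (2001), and its hyperbolic variant resembles the iteration of Walther (1971).

Section 2 gives the models and definitions. Section 3 develops the parts of the certificate. Section 4 assembles them and proves the main theorems. Section 5 gives examples that limit possible improvements.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm and $|x|_N^2=x^\top Nx$. Matrix norms are spectral. The space $\mathcal L_{2e}$ consists of the locally square-integrable signals on $[0,\infty)$. For a parameter $\kappa\ge2$, the relation $a\lesssim b$ means $a\le\kappa^Cb$ for an absolute constant $C$. Constants in $O(\cdot)$ are also absolute. In particular, none depends on a dimension.

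## 2 Problem Setup

The plant design model is

$$\dot x=Ax+B\omega+B_uu,\qquad y=Cx+D\omega,\qquad \omega=(w_p,d).\tag{1}$$

Here $d$ is a disturbance and $w_p=\Delta_p(v_p)$ is the output of an uncertainty. The uncertainty input $v_p$ and the performance output $e$ are linear in $(x,\omega,u)$. Interconnections with $\Delta_p$ are assumed well-posed. We make no rank assumptions on the plant matrices.

### 2.1 Neural Network Controller Model

A *controller* is a system

$$\dot x_k=f(x_k,y),\qquad u=g(x_k,y),\qquad x_k\in\mathbb R^{n_k},\tag{2}$$

where $(f,g)$ is globally Lipschitz and vanishes at the origin. We write $Ky$ for its output from $x_k(0)=0$, and call (2) a *realization* of the map $K$. The closed-loop state is $\xi=(x,x_k)$.

A *recurrent implicit neural network* (RINN) has the form

$$\begin{bmatrix}\dot x_k\\ v\\ u\end{bmatrix}=\begin{bmatrix}A_k&B_{kw}&B_{ky}\\ C_{kv}&D_{kvw}&D_{kvy}\\ C_{ku}&D_{kuw}&D_{kuy}\end{bmatrix}\begin{bmatrix}x_k\\ w\\ y\end{bmatrix},\qquad w_i=\phi_i(v_i).\tag{3}$$

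Each $\phi_i$ vanishes at zero and has slopes in $[0,1]$. This covers ReLU, tanh, and their biased versions $\phi(v+b)-\phi(b)$. We include in the definition the well-posedness condition used by JAS:

$$\Lambda_0D_{kvw}+D_{kvw}^\top\Lambda_0-2\Lambda_0\prec0\quad\text{for some diagonal }\Lambda_0\succ0.\tag{4}$$

It makes $w$ a Lipschitz function of $(x_k,y)$ (Revay et al., 2024). Condition (4) is preserved when we append a neuron that depends on the previous neurons but does not feed them. To see this, give it a small entry in $\Lambda_0$ and take a Schur complement. In particular, feedforward networks satisfy (4).

### 2.2 Dissipativity

Let $s(d,e)$ be a quadratic supply rate with matrix $X$, and let $\mu(v_p,w_p)$ be a quadratic form with matrix $M$. The uncertainty satisfies the hard IQC $\int_0^t\mu\ge0$ for all $t$. As in the synthesis theorem of JAS, we assume $X_{ee}\preceq0$ and $M_{vv}\succeq0$. The quadratic form $\sigma(x,\omega,u)=s-\mu$ therefore satisfies

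$$\sigma(x,0,u)\le0.\tag{5}$$

A controller is *strictly dissipative* if there are $\varepsilon,c>0$ and a function $S$ with $0\le S(\xi)\le c|\xi|^2$ such that

$$S(\xi(t))-S(\xi(0))\le\int_0^t\big(\sigma-\varepsilon|\xi|^2-\varepsilon|\omega|^2\big)\tag{6}$$

for all initial states, all $\omega\in\mathcal L_{2e}$ and all $t\ge0$. By the IQC, the uncertain closed loop is then dissipative with respect to $s$.

Throughout, $\kappa$ is at least $n_u+n_y\ge2$ and bounds the norms of $A,B,B_u,C,D$ and of the matrix of $\sigma$. A controller has *level $\kappa$* if $(f,g)$ is $\kappa$-Lipschitz and (6) holds with $\varepsilon=1/\kappa$ for a storage function that also satisfies

$$|S(\xi)-S(\xi')|\le\kappa(|\xi|+|\xi'|)\,|\xi-\xi'|.\tag{7}$$

A controller of level $\kappa$ also has every higher level. The level places no bound on the number of controller states or neurons.

### 2.3 Quadratic Constraints for Pairs of Neurons

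Choose a set $\mathcal P$ of disjoint pairs of ReLU neurons, and let $\mathbf e_i$ be the standard basis vectors. A *paired multiplier* is a matrix

$$\Lambda=\mathrm{diag}(\lambda_i)+\sum_{(i,j)\in\mathcal P}\lambda_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top,\qquad\lambda_i,\lambda_{ij}\ge0.$$

The slope restriction gives $w^\top\Lambda(v-w)\ge0$ whenever $w=\phi(v)$. The certificate studied here is

$$2\xi^\top P\dot\xi+2w^\top\Lambda(v-w)-\sigma(x,\omega,u)\le0\quad\text{for all }(\xi,\omega,w).\tag{8}$$

In (8), $w$ is a free variable, and $\dot\xi,v,u$ stand for the linear expressions given by (1) and (3). Thus (8) is an LMI in $P\succeq0$ and $\Lambda$. For diagonal $\Lambda$, it is the condition of JAS.

We say that the *strict LMI* holds if $P\succ0$, $\Lambda\succ0$, and the form in (8) is negative definite. This implies (6) with $S=\xi^\top P\xi$.

## 3 Dissipativity Certification

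We first regularize the storage function. We then reduce dissipativity to an inequality for one scalar signal, and construct a static network that enforces this inequality.

### 3.1 Regular Storage Functions

**Lemma 1.** *Every strictly dissipative controller has level $\kappa$ for some $\kappa$.*

*Proof.* Put $l=-\sigma+\frac\varepsilon2(|\xi|^2+|\omega|^2)$ and $J_\tau(\xi_0)=\sup_\omega\int_0^\tau l$, where the trajectory starts at $\xi_0$. By (5), $l\ge0$ when $\omega=0$, so $J_\tau$ is nonnegative and nondecreasing in $\tau$. By (6),

$$\int_0^\tau l\le c|\xi_0|^2-\frac\varepsilon2\int_0^\tau|\omega|^2.$$

Hence $J_\tau(\xi_0)\le c|\xi_0|^2$, and the supremum may be restricted to $\int_0^\tau|\omega|^2\le2c|\xi_0|^2/\varepsilon$.

Set $T=4c/\varepsilon$ and apply one such input from both $\xi_0$ and $\xi_0'$. By Gronwall's inequality, for $\tau\le T$ the two signals $(\xi,\omega,u)$ have $\mathcal L_2$ norms at most a constant times $|\xi_0|+|\xi_0'|$. Their distance is at most a constant times $|\xi_0-\xi_0'|$. Since $l$ is quadratic in these signals, the functions $J_\tau$ satisfy (7) with a common constant. So does their average $\bar S=T^{-1}\int_0^TJ_\tau\,d\tau$.

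Along any trajectory, $J_\tau(\xi(t))+\int_0^tl\le J_{\tau+t}(\xi(0))$. Averaging over $\tau$ gives

$$\bar S(\xi(t))-\bar S(\xi(0))\le-\int_0^tl+\frac{ct}{T}|\xi(0)|^2.$$

Apply this on each interval of a partition of $[0,t]$, sum, and let the mesh tend to zero. The result is (6) for $\bar S$ with margin $\varepsilon/4$. Any sufficiently large $\kappa$ is therefore a level. ∎

### 3.2 Reduction to a Scalar Inequality

The next lemma constructs a linear observer that serves all controllers of a given level.

**Lemma 2.** *Suppose a controller of level $\kappa$ exists. There are a positive definite quadratic form $V(x,\hat x)$ on $\mathbb R^{2n_p}$, numbers $\delta>0$ and $h\in(0,\frac12]$ with $1/h\lesssim1$, and a linear system*

$$\dot{\hat x}=\mathcal O(\hat x,y,u),\qquad r=R(\hat x,y)\in\mathbb R^{n_y},\qquad q=E\big(u-K_0(\hat x,y)\big),\tag{9}$$

*with $E$ invertible. They depend only on the plant, $\sigma$ and $\kappa$, and have the following properties.*

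*(a) For all $(x,\hat x,\omega,u)$, the derivative of $V$ along (1) and (9) satisfies*

$$\dot V-\sigma\le|q|^2-|r|^2-\delta(|x|^2+|\hat x|^2+|\omega|^2).\tag{10}$$

*(b) Let $K$ be any controller of level $\kappa$, and let $y\in\mathcal L_{2e}$, $u=Ky$ and $\hat x(0)=0$. There is a locally absolutely continuous function $z_*\ge0$ with $z_*(0)=0$ such that, almost everywhere,*

$$(z_*+h\dot z_*)^2+h|q|^2\le(1-h^2)\big(z_*^2+h|r|^2\big).\tag{11}$$

*Proof.* Let $K$ be any controller of level $\kappa$, with storage function $S$. We use $K$ to prove bounds, but the definitions of $V$, $\delta$, $h$ and (9) do not involve it.

*Step 1: Adding noise.* Add a signal $\chi_x$ to $\dot x$ and a signal $\chi_y$ to $y$ in (1). Write $\chi=(\chi_x,\chi_y)$ and $\eta=(\omega,\chi)$.

Without noise, (6) applied to constant inputs gives

$$p^\top\dot\xi\le\sigma-\kappa^{-1}(|\xi|^2+|\omega|^2)$$

for $p=\nabla S(\xi)$, wherever this gradient exists. Taking limits and convex combinations extends the inequality to every $p$ in the Clarke gradient $\partial S(\xi)$. By (7), $|p|\le2\kappa|\xi|$.

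Noise changes $\dot\xi$ and $u$ by $\lesssim|\chi|$, and changes $\sigma$ by $\lesssim(|\xi|+|\eta|)|\chi|$. Also $|u|\lesssim|\xi|+|\eta|$. Take $\alpha=\kappa^{-C_0}$ for a sufficiently large absolute constant $C_0$, and define

$$\ell(x,\eta,u)=-\sigma+\alpha(|x|^2+|u|^2+|\omega|^2)-\alpha^{-1}|\chi|^2.$$

Young's inequality then gives, for the noisy loop,

$$p^\top\dot\xi+\ell\le-\alpha(|\xi|^2+|u|^2+|\eta|^2),\qquad p\in\partial S(\xi).\tag{12}$$

By the chain rule for locally Lipschitz functions (Clarke, 1983), along a trajectory $\dot S$ equals $p^\top\dot\xi$ for some such $p$ at almost every time.

*Step 2: The first Riccati equation.* By (5), $\ell(x,0,u)\ge\alpha(|x|^2+|u|^2)$. Evaluating (12) at $\xi=0$ shows that $\min_u\ell(0,\eta,u)=-|\eta|_N^2$ with $N\succeq\alpha I$. For symmetric $\Pi$, we may therefore complete squares:

$$\min_u\big[\ell+2x^\top\Pi\dot x\big]=x^\top\mathcal R(\Pi)x-|\eta-F(\Pi)x|_N^2.$$

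Here $\mathcal R(\Pi)=\mathcal R(0)+A_0^\top\Pi+\Pi A_0+\Pi G_0\Pi$ for some $A_0$ and symmetric $G_0$, and $\mathcal R(0)\succeq\alpha I$.

Solve $\Pi_\tau'=\mathcal R(\Pi_\tau)$ with $\Pi_0=0$. Differentiating this equation gives a homogeneous Lyapunov equation for $\Pi_\tau'$, so $\Pi_\tau'\succ0$. Under the feedback $\eta(t)=F(\Pi_{\tau-t})x(t)$, we have $\ell+\frac d{dt}(x^\top\Pi_{\tau-t}x)\ge0$. Hence, from every initial state,

$$x(0)^\top\Pi_\tau x(0)\le\int_0^\tau\ell\le S(\xi(0)).$$

Thus $\Pi_\tau\preceq\kappa I$. The solution exists for all $\tau$ and converges to a matrix $\Pi\succ0$ with $\mathcal R(\Pi)=0$. Put $m=-\ell-2x^\top\Pi\dot x$, $F=F(\Pi)$ and $S_1=S-x^\top\Pi x$. We have shown

$$S_1\ge0,\qquad\dot S_1\le m-\alpha(|\xi|^2+|u|^2+|\eta|^2),\qquad\max_um=|\eta-Fx|_N^2.\tag{13}$$

*Step 3: The second Riccati equation.* Let $\nu=(\omega,\chi_x)$ and $\bar B=[B\ \ I]$. Substitute $\chi_y=y-Cx-D\omega$, and regard $m$ as a form in $(x,\nu,y,u)$. With $y=0$, $x_k=0$ and $u=0$, every signal $\nu$ gives a noisy closed-loop trajectory. By (12) at $\xi=0$, the $\nu$-block $H$ of $m$ satisfies $H\succeq\alpha I$. By (13), these trajectories have $\int m\ge0$ when started from rest.

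We use the following result of Willems (1971). Suppose a linear system is controllable, and a quadratic supply is positive definite in the input and has nonnegative integral on every trajectory from rest. Then the infimal supply needed to reach $x$ from rest is a quadratic form $x^\top Zx$, and $Z$ solves the algebraic Riccati equation. In the present case that equation reads

$$\min_\nu\big[m(x,\nu,0,0)-2x^\top Z(Ax+\bar B\nu)\big]=0.\tag{14}$$

Steering along a straight line in unit time with $\chi_x$ gives $\|Z\|\lesssim1$. Every trajectory from rest with $u=0$ satisfies $|x(t)|^2\lesssim\int_0^t(|x|^2+|\nu|^2)$. Therefore (13) gives

$$|x|^2\lesssim x^\top Zx-S_1(x,0).\tag{15}$$

In particular, $Z\succ0$ and $\|Z^{-1}\|\lesssim1$.

*Step 4: The observer.* Define the quadratic form

$$\Psi(x,\hat x,y,u)=\min_\nu\big[m(x,\nu,y,u)-2(x-\hat x)^\top Z(Ax+\bar B\nu+B_uu)\big],$$

and let $\nu_*$ be the minimizer, which is linear in $(x,\hat x,y,u)$. Stationarity in $\chi_x$ says that $\nabla_{\chi_x}m=2Z(x-\hat x)$ at $\nu_*$. Thus

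$$|\hat x|\lesssim|x|+|\nu_*|+|y|+|u|.\tag{16}$$

By (14), $\Psi$ has no term quadratic in $x$. There is consequently a linear map $\mathcal O$ such that

$$\Psi=\Phi(\hat x,y,u)-2(x-\hat x)^\top Z\,\mathcal O(\hat x,y,u),\qquad\Phi=\min_\nu m(\hat x,\nu,y,u).$$

The form $m$ is strictly convex in $\nu$ and strictly concave in $u$, so minimization and maximization commute. With $\bar D=[D\ \ 0\ \ I]$, (13) gives

$$\max_u\Phi=\min\big\{|\eta-F\hat x|_N^2:\bar D\eta=y-C\hat x\big\}=|r|^2,$$

where $r=(\bar DN^{-1}\bar D^\top)^{-1/2}(y-C\hat x-\bar DF\hat x)$. The $u$-block of $\Phi$ is at most $-\alpha I$. Completing the square in $u$ gives $\Phi=|r|^2-|q|^2$, with $q$ of the form (9).

Every matrix just constructed has norm $\lesssim1$. Indeed, only a bounded number of matrix operations were used, and each matrix that was inverted has an inverse of norm $\lesssim1$.

Set $V=x^\top\Pi x+|x-\hat x|_Z^2$. The definitions give the identity

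$$\dot V=-\ell+|q|^2-|r|^2-|\nu-\nu_*|_H^2.\tag{17}$$

For $\chi=0$, it becomes

$$\dot V-\sigma=|q|^2-|r|^2-\alpha(|x|^2+|u|^2+|\omega|^2)-|\nu-\nu_*|_H^2.$$

By (16), the last two terms also dominate a positive multiple of $|\hat x|^2$. This proves (a).

*Step 5: Eliminating the plant state.* Let $\zeta=(\hat x,x_k)$, and define

$$U(x,\zeta)=S(x,x_k)-V(x,\hat x),\qquad W(\zeta)=\sup_xU(x,\zeta).$$

We have $U(\hat x,\zeta)=S_1(\hat x,x_k)\ge0$, and $|x|^2\lesssim-U(x,0)$ by (15). By (7),

$$|U(x,\zeta)-U(x,\zeta')|\lesssim(|x|+|\zeta|+|\zeta'|)|\zeta-\zeta'|.$$

It follows that the supremum is attained at a point with $|x|\lesssim|\zeta|$. Hence $W\ge0$, $W(0)=0$, and

$$|W(\zeta)-W(\zeta')|\lesssim(|\zeta|+|\zeta'|)|\zeta-\zeta'|.\tag{18}$$

Now fix $y\in\mathcal L_{2e}$. It determines $u=Ky$, $\zeta$, $r$ and $q$. Given $t_1<t_2$, choose $x(t_2)$ to attain $W(\zeta(t_2))$, and solve $\dot x=Ax+\bar B\nu_*+B_uu$ backward to $t_1$. With $\nu=\nu_*$ and $\chi_y=y-Cx-D\omega$, this is a noisy closed-loop trajectory. Along it, (12), (17) and (16) give

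$$\dot U\le|r|^2-|q|^2-\delta_1(|\zeta|^2+|y|^2),\qquad1/\delta_1\lesssim1.$$

Since $U=W$ at $t_2$ and $U\le W$ at $t_1$, the integrated inequality also holds for $W$. Its right side does not involve $x$, and $t_1,t_2$ are arbitrary. So $\dot W$ obeys the same bound almost everywhere.

Put $z_*=(W+\delta_2|\zeta|^2)^{1/2}$. Since $|\dot\zeta|\lesssim|\zeta|+|y|$, we can choose $\delta_2>0$ with $1/\delta_2\lesssim1$ such that

$$2z_*\dot z_*\le|r|^2-|q|^2-\tfrac12\delta_1(|\zeta|^2+|y|^2).$$

By (18), $z_*$ is a Lipschitz function of $\zeta$ with constant $\lesssim1$. Thus $z_*+|\dot z_*|+|r|\lesssim|\zeta|+|y|$. For $h=\kappa^{-C_1}$ with $C_1$ a sufficiently large absolute constant, we obtain

$$2z_*\dot z_*+|q|^2\le|r|^2-h(z_*^2+\dot z_*^2+|r|^2).$$

Multiplying by $h$ and adding $z_*^2+h^2\dot z_*^2$ yields (11). ∎

### 3.3 A Certified Static Network

Inequality (11) places one vector in a ball whose radius is set by another. We need a network that delivers any requested vector inside a slightly smaller ball, with a certificate that does not involve the request.

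We use two units. The first computes $|v_0|$ as $2w_0-v_0$, where $w_0=\mathrm{relu}(v_0)$. For free $w_0$,

$$(2w_0-v_0)^2+4w_0(v_0-w_0)=v_0^2.\tag{19}$$

The second computes the projection of a *target* $t$ onto $[-|v_0|,|v_0|]$:

$$\mathrm{clip}(t;v_0)=\tfrac12\big|t+|v_0|\big|-\tfrac12\big|t-|v_0|\big|.$$

It forms $p=2w_0-v_0$ as above, and then uses a pair of ReLU neurons with inputs $v_1=(t+p)/2$ and $v_2=(t-p)/2$. Its output is $o=2(w_1-w_2)-p$. For free $w_1,w_2$,

$$o^2+4(w_1-w_2)\big((v_1-v_2)-(w_1-w_2)\big)=p^2.\tag{20}$$

Because $v_1-v_2=p$, the target does not appear in (20). The computation that produces the target therefore needs no certificate.

**Lemma 3.** *Let $\theta\in[\frac12,1)$ and $n=n_u+n_y$. There is a feedforward ReLU network without biases,*

$$\mathcal G:(a,\tilde b)\in\mathbb R^{1+n_y}\times\mathbb R^{n_u}\ \mapsto\ b=(b_0,b_1)\in\mathbb R\times\mathbb R^{n_u},$$

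*with $O(n\log\frac n{1-\theta})$ neurons and the following properties.*

*(a) For some paired multiplier $\Lambda$, the inequality $|b|^2+2w^\top\Lambda(v-w)\le|a|^2$ holds for all $a$, all $\tilde b$ and all free neuron outputs $w$.*

*(b) If $|\tilde b|\le\theta|a|$, then the network returns $b_1=\tilde b$ and $b_0\ge(\theta^2|a|^2-|\tilde b|^2)^{1/2}$.*

*Proof.* Put $\beta=\theta^{1/4}$. Choose $J=O(\log\frac n{1-\theta})$ so that $\tau=\pi/2^{J+1}$ satisfies $1-n\tau^2\ge\beta^2$.

*Folding.* On $\mathbb R^{1+n_y}$ or $\mathbb R^{1+n_u}$, define a map $\mathcal F$ as follows. For each $i\ge2$ in turn, replace coordinates $1$ and $i$ by their absolute values. Then, for $j=1,\dots,J$, rotate this coordinate plane by $-\pi/2^{j+1}$ and take the absolute value of coordinate $i$. After step $j$, the polar angle in this plane lies in $[0,\pi/2^{j+1}]$. Every step preserves the norm, so

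$$\beta|p|\le\mathcal F_1(p)\le|p|,\qquad0\le\mathcal F_i(p)\le\tau|p|\quad(i\ge2).$$

Let $\rho_1=\beta\mathcal F_1(a)$, so that $\rho_1\ge\beta^2|a|$.

*Unfolding.* Given a target vector $p\in\mathbb R^{1+n_u}$, compute $\mathcal F(p)$ and keep all intermediate values. Form the vector $\rho_1(1,\tau,\dots,\tau)$, and pass its $i$th coordinate through a clip unit with target $\mathcal F_i(p)$. Then traverse the steps of $\mathcal F$ in reverse order. Replace each rotation by its inverse. Replace each absolute value by a clip unit whose target is the signed value that entered that step in the computation of $\mathcal F(p)$. Call the result $b$.

If $|p|\le\rho_1$, the first clip units return $\mathcal F(p)$. Each later step then exactly undoes a folding step, so $b=p$.

The map from $\mathcal F(a)$ to $\rho_1(1,\tau,\dots,\tau)$ is a linear contraction, because $\beta^2(1+n\tau^2)\le1$. The path from $a$ to $b$ thus consists of linear contractions, absolute values and clip units. Summing (19) and (20) along this path proves (a), however $p$ is computed. Neurons used only to compute targets receive multiplier zero.

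*The target.* Let $\rho_2=\mathcal F_1(0,\tilde b)/\beta$, so that $|\tilde b|\le\rho_2\le|\tilde b|/\beta$. Under the hypothesis of (b), $\rho_2\le\beta^3|a|\le\beta\rho_1$. We may therefore write

$$(\rho_1,\rho_2)=\rho(\cosh t,\sinh t),\qquad\rho=(\rho_1^2-\rho_2^2)^{1/2},\qquad0\le t\le t_0=\operatorname{artanh}\beta.$$

For $j=1,\dots,J'$, apply the linear map that replaces $t$ by $t-t_0/2^j$, and take the absolute value of the second coordinate. This preserves $\rho$ and leaves $t\in[0,t_0/2^j]$. Choose $J'=O(\log\frac1{1-\theta})$ with $t_0/2^{J'}\le\log(1/\beta)$. The difference of the two final coordinates is then $p_0=\rho e^{-t}\in[\beta\rho,\rho]$.

Take $p=(p_0,\tilde b)$. Then $|p|^2\le\rho^2+\rho_2^2=\rho_1^2$, so $b=p$. Moreover,

$$p_0^2\ge\beta^2\rho_1^2-\beta^2\rho_2^2\ge\beta^6|a|^2-|\tilde b|^2\ge\theta^2|a|^2-|\tilde b|^2.$$

This proves (b). The number of neurons is $O(nJ+J')$. ∎

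## 4 Controller Synthesis

### 4.1 A Wrapper with a Fixed Certificate

Take the objects of Lemma 2, and take $\mathcal G$ from Lemma 3 with $\theta=(1-h^2)^{1/4}$. The *wrapper* $\mathcal W_\kappa$ receives the measurement $y$ and a proposed control $\tilde u$. Its state $(\hat x,z)$ starts at zero, and its equations are

$$\begin{aligned}
a&=\theta\big(z,\sqrt h\,R(\hat x,y)\big),&\tilde b&=\sqrt h\,E\big(\tilde u-K_0(\hat x,y)\big),\\
(b_0,b_1)&=\mathcal G(a,\tilde b),&u&=K_0(\hat x,y)+E^{-1}b_1/\sqrt h,\\
\dot z&=(b_0-z)/h,&\dot{\hat x}&=\mathcal O(\hat x,y,u).
\end{aligned}\tag{21}$$

The quantity $z^2$ records supply that has been received and not yet used.

**Theorem 1.** *Assume (5), and suppose a controller of level $\kappa$ exists. Then $\mathcal W_\kappa$ is a RINN with $n_p+1$ states and $O((n_u+n_y)\log\kappa)$ ReLU neurons in feedforward order. It depends only on the plant, $\sigma$ and $\kappa$, and has the following properties.*

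*(a) Let $\xi_c=(x,\hat x,z)$. There are $P\succ0$, a paired multiplier $\Lambda$ and $\delta'>0$ such that*

$$2\xi_c^\top P\dot\xi_c+2w^\top\Lambda(v-w)-\sigma\le-\delta'(|\xi_c|^2+|\omega|^2)\tag{22}$$

*for all $(\xi_c,\omega,w,\tilde u)$. In particular, the uncertain closed loop is dissipative with respect to $s$, however $\tilde u$ is generated.*

*(b) For every controller $K$ of level $\kappa$ and every $y\in\mathcal L_{2e}$,*

$$\mathcal W_\kappa(y,Ky)=Ky.$$

*Proof.* The size bound follows from $1-\theta\ge h^2/4$, $1/h\lesssim1$ and $\kappa\ge n_u+n_y$.

First, we prove (a). The linear equations in (21) give $b=(z+h\dot z,\sqrt h\,q)$, with $q$ as in (9). Substitute this into Lemma 3(a), discard the nonnegative term $h^2\dot z^2$, and divide by $h$. After rescaling $\Lambda$, we obtain

$$2z\dot z+|q|^2-|r|^2+2w^\top\Lambda(v-w)\le-(1-\theta^2)z^2/h.$$

Adding (10) gives (22) with $\xi_c^\top P\xi_c=V+z^2$.

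Now we prove (b). Let $\hat x,r,q,z_*$ be the signals of Lemma 2(b), generated by $u=Ky$. With these signals fixed, let $z$ solve

$$\dot z=\Gamma(t,z):=\frac1h\Big[b_0\big(\theta(z,\sqrt h\,r),\sqrt h\,q\big)-z\Big],\qquad z(0)=0,$$

where $b_0(\cdot,\cdot)$ is the first output of $\mathcal G$. The function $\Gamma$ is globally Lipschitz in $z$, uniformly in $t$.

For $a_*=\theta(z_*,\sqrt h\,r)$, inequality (11) reads

$$(z_*+h\dot z_*)^2+h|q|^2\le\theta^2|a_*|^2.$$

Lemma 3(b) therefore gives $\dot z_*\le\Gamma(t,z_*)$. Gronwall's inequality applied to $\max(z_*-z,0)$ shows that $z\ge z_*\ge0$.

Consequently $\sqrt h|q|\le\theta|a_*|\le\theta|a|$ almost everywhere. Lemma 3(b) now gives $b_1=\sqrt h\,q$, so the output in (21) is $Ky$. We have exhibited a solution $(\hat x,z)$ of (21) with $\tilde u=u=Ky$, and solutions are unique. ∎

### 4.2 Necessity of the LMI

Placing the wrapper after a RINN already gives (8), with $P$ and $\Lambda$ equal to zero on the states and neurons of that RINN. To obtain the strict LMI, we also pass the state update through the wrapper.

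**Theorem 2.** *Fix the plant (1) and matrices $X$ and $M$ with $X_{ee}\preceq0$ and $M_{vv}\succeq0$. For an input-output map $K$, the following are equivalent.*

*(i) $K$ is realized by a strictly dissipative RINN.*

*(ii) $K$ is realized by a RINN that satisfies the strict LMI (8) with a paired multiplier.*

*If the realization in (i) has $n_k$ states and level $\kappa$, the one in (ii) can be chosen with $2n_k+n_p+1$ states, the original neurons, and*

$$O\big((n_k+n_u+n_y)\log(\kappa+n_k)\big)$$

*additional ReLU neurons.*

*Proof.* Section 2.3 shows that (ii) implies (i). Suppose (i) holds. By Lemma 1, the realization $(f,g)$ has some level $\kappa$.

Augment the plant with integrators $\dot x_k=u_k$. The augmented control is $(u,u_k)$, the augmented measurement is $(y,x_k)$, and $\sigma$ is unchanged. The static controller $(u,u_k)=(g(x_k,y),f(x_k,y))$ produces the original closed loop. It therefore has level $\kappa'=\kappa+2n_k$ for the augmented plant.

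Apply Theorem 1 to this plant, place the wrapper after the static controller, and count the integrators as controller states. By Theorem 1(b), the wrapper reproduces both $u$ and $u_k$. Hence the resulting system realizes $K$. It has the stated size. Its new neurons follow the original ones in feedforward order, so it satisfies (4) with some diagonal $\Lambda'\succ0$ and is a RINN.

Inequality (22) now has $P\succ0$ on the entire closed-loop state $\xi_c$, and is strict in $(\xi_c,\omega)$. Since it holds for every proposed control, it holds when the outputs of the original neurons are also free. By (4) and Young's inequality, there are $c_1,c_2>0$ such that

$$2w^\top\Lambda'(v-w)\le-c_1|w|^2+c_2(|\xi_c|^2+|\omega|^2),$$

where $w$ now lists all neurons. Replace $\Lambda$ by $\Lambda+\frac{\delta'}{2c_2}\Lambda'$. This is a positive definite paired multiplier, and it makes the form in (8) negative definite. ∎

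### 4.3 Training Procedure

The construction in Theorem 2 does not use the storage function. It can be applied to any RINN $K$ of order $n_k$, dissipative or not, once the augmented wrapper of level $\kappa$ exists. Call the result $\mathcal C_\kappa K$.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose a strictly dissipative controller exists. For each order $n_k$, the map $\mathcal C_\kappa$ is defined for all large $\kappa$. The following three classes have the same input-output maps:*

1. *the strictly dissipative RINNs;*
2. *the RINNs that satisfy the strict LMI with a paired multiplier;*
3. *the networks $\mathcal C_\kappa K$, where $K$ is an arbitrary RINN and $\kappa$ is any value for which $\mathcal C_\kappa$ is defined.*

*In particular, every reward that depends only on the input-output map of the controller has the same supremum over the three classes.*

*Proof.* The given controller, together with $u_k=-x_k$, is strictly dissipative for the augmented plant. By Lemma 1, the augmented wrapper exists for all large $\kappa$. The proof of the strict LMI in Theorem 2 uses only Theorem 1(a) and (4), so class 3 is contained in class 2. Class 2 is contained in class 1. Finally, every member of class 1 has its input-output map preserved by $\mathcal C_\kappa$ for large $\kappa$. ∎

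The reward may be computed over any horizon, and in an environment other than the design model. To train, one chooses $\kappa$, solves the two Riccati equations once, and applies reinforcement learning to the weights of $K$. If $D_{kvw}$ is strictly lower triangular, these weights are unconstrained. Every iterate is certified, and no semidefinite program is solved.

**Remark 1.** There is no conflict with the hardness result in Section 1. The network $\mathcal C_\kappa K$ is always certified, and the construction does not decide whether it equals $K$.

**Remark 2.** The result concerns which controllers can be represented. It does not assert that training finds an optimum. The time constant $h$ may be very small, and a sampled implementation needs its own analysis.

### 4.4 The Plant Multiplier

So far $M$ has been fixed. Suppose instead that the uncertainty is described by hard IQCs with forms $\mu_1,\dots,\mu_J$, each nonnegative when $w_p=0$. The time-shift argument of Megretski and Treil (1993) shows that combining them with constant multipliers loses nothing.

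Fix a controller (2), add a signal $\chi$ to the whole closed-loop state equation, and start from rest. Call $(\omega,\chi)$ *feasible on $[0,T]$* if $\int_0^t\mu_j\ge0$ for all $j$ and all $t\le T$.

**Proposition 1.** *Assume $X_{ee}\preceq0$, and suppose some input is feasible on some $[0,T_0]$ with $\int_0^{T_0}\mu_j>0$ for every $j$. The controller is strictly dissipative for some $\mu=\sum_j\lambda_j\mu_j$ with $\lambda_j\ge0$ if and only if there are $\varepsilon,c>0$ such that*

$$\int_0^T\big(s+c|\chi|^2-\varepsilon|\xi|^2-\varepsilon|\omega|^2\big)\ge0\tag{23}$$

*for every $T$ and every input feasible on $[0,T]$.*

*Proof.* First, suppose the controller is strictly dissipative. With the storage function of Lemma 1, noise adds at most $2\kappa|\xi||\chi|$ to $\dot S$. Young's inequality and the IQCs give (23).

Now suppose (23) holds, and call its integrand $\mu_0$. Inputs with $\omega=0$ are feasible and have $s\le0$. Any state $\xi_0$ can be reached along a straight line with $\omega=0$ and with $\int|\chi|^2$ at most a constant times $|\xi_0|^2$. By (23), the unforced response from $\xi_0$ then has $\int_0^\infty|\xi|^2$ at most a constant times $|\xi_0|^2$. As the vector field is Lipschitz, this response tends to zero.

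Call a compactly supported input a *block*, and define its *payoff* as $(\int_0^\infty\mu_j)_{j=0}^J$, computed from rest. By continuous dependence and the preceding bound on tails, the running integrals of a block depend continuously on the initial state at zero, uniformly in time. Thus finitely many blocks can be played in succession, with long pauses, so that their running integrals add up to within any prescribed error. The assumed strictly feasible input, extended by zero, is a block $\mathcal B$. It stays feasible and has positive payoff in every coordinate $j\ge1$.

Suppose the convex hull of the payoffs meets the open orthant $\{p_0<0,\ p_j>0\text{ for }j\ge1\}$. Taking rational weights and clearing denominators gives a finite list of blocks whose total payoff lies in this orthant. Play enough copies of $\mathcal B$ to exceed the largest drop of each IQC integral during the list. Then repeat the list enough times to make $\int\mu_0$ negative. The resulting input is feasible and contradicts (23).

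By separation, there are $\lambda_0,\dots,\lambda_J\ge0$, not all zero, with $\lambda_0p_0\ge\sum_{j\ge1}\lambda_jp_j$ for every payoff $p$. The block $\mathcal B$ forces $\lambda_0>0$, so take $\lambda_0=1$. The integrand $\mu_0-\sum_{j\ge1}\lambda_j\mu_j$ is nonpositive when the input is zero. Its integral from rest is therefore nonnegative on every finite interval, for every input.

Let $S(\xi)$ be the infimum of this integral over inputs that steer from rest to $\xi$. Then $S$ is nonnegative, and straight-line steering shows that it is quadratically bounded. Concatenation with noise-free trajectories gives (6). ∎

## 5 Examples

Both examples use the plant $\dot x=-x$, $y=d$, $e=u$, with scalar $x$, no uncertainty, and supply rate $\gamma^2|d|^2-|e|^2$.

### 5.1 Diagonal Multipliers

Let $y\in\mathbb R^2$ and $L>1$, and consider the ReLU controller

$$u=\mathrm{clip}(Ly_1;\,y_2/2).$$

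Since $|u|\le|y|/2$, it is strictly dissipative for $\gamma=1$ with $S=x^2$.

Suppose some RINN realization of this map satisfies (8) with diagonal $\Lambda$. The activations are slope-restricted, so the diagonal constraint also holds for the difference of two trajectories. Hence (8) bounds the incremental gain by $\gamma$ (compare Revay et al., 2024). The constant inputs $(0,2L)$ and $(1,2L)$ give outputs $0$ and $L$, which forces $\gamma\ge L$.

Diagonal multipliers thus lose an arbitrarily large factor in every realization. Block size two in Theorem 2 cannot be reduced.

### 5.2 The Number of Neurons

A *gated system* is a linear time-invariant system with inputs $y,w_1,\dots,w_G$ and outputs $u,v_1,\dots,v_G$, in which $v_i$ has no direct feedthrough from $w_j$ for $j\ge i$. The gate outputs $w_i$ may be any signals satisfying $w_i(v_i-w_i)\ge0$.

The wrapper is an instance. Its gates are the single neurons in (19) and the differences of the pairs in (20). Its remaining neurons only select values for these gates.

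**Proposition 2.** *Let $\gamma=1$. Suppose a gated system satisfies (8) with $P\succeq0$ and a nonnegative diagonal multiplier on its $G$ gates. Suppose also that, for every controller $K$ of level $\kappa$ and every $y$, some choice of gate outputs produces $Ky$ from rest. Then*

$$G\ge\tfrac12\big(\max(n_u,n_y)-1\big)\log_2\kappa.$$

*Proof.* Write $w_i=\vartheta_iv_i$ with $\vartheta\in[0,1]^G$. At zero state, $u=H(\vartheta)y$ for a matrix $H(\vartheta)$ that is affine in each $\vartheta_i$ separately. Evaluating (8) at zero state gives $\|H(\vartheta)\|\le1$.

Let $\rho=(1-1/\kappa)^{1/2}$. For unit vectors $a$ and $b$, the controller $u=\rho\,ba^\top y$ has level $\kappa$, with $S=x^2$. Apply the constant input $y=a$ and let $t\to0$. By compactness, $H(\vartheta)a=\rho b$ for some $\vartheta$. Separate affinity then gives $b^\top H(\vartheta)a\ge\rho$ at one of the $2^G$ vertices of the cube.

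Fix $a$ if $n_u\ge n_y$, and fix $b$ otherwise. The unit sphere in dimension $n=\max(n_u,n_y)$ is then covered by $2^G$ caps of angular radius $\arccos\rho$. The convex hull of such a cap lies in the half-ball of radius $\kappa^{-1/2}$ on the same base. By monotonicity of surface area for convex bodies, each cap occupies at most a fraction $\kappa^{-(n-1)/2}$ of the sphere. Hence $2^G\ge\kappa^{(n-1)/2}$. ∎

## 6 Conclusion

We proved that, under the usual sign conditions, the dissipativity LMI with paired multipliers is necessary and sufficient for strict dissipativity of a RINN, up to a change of realization. The new realization is obtained by appending a small network that depends on the controller only through its order and level. It gives a complete parameterization of strictly dissipative RINNs in which every parameter value is certified.

The results do not cover dissipativity with zero margin, regional guarantees, or information about a plant nonlinearity beyond its IQCs. These cases, together with a well-conditioned sampled implementation of the wrapper, are directions for further work.
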